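# Fixed-Domain Identifiability of Non-Gaussian Geostatistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many non-Gaussian spatial models, including the (skew) $t$ process, have the form $Y=F(Z_1,\dots,Z_q)$ with independent Gaussian fields $Z_i$ of Matérn type. We study what one realization on a bounded domain in dimension $d\le3$ reveals about an arbitrary analytic $F$. For generic $F$, the scalar field $Y$ locally determines $F$ and all $q$ latent fields, up to a rigid motion. More generally, we introduce the minimal form of a model and, when it exists and the smoothness exceeds $d/4$, show that it decides orthogonality against every competing model. For sufficiently rough fields we classify all pairs of models, with no structural assumption. For the $t$ process, the mean and the product $\nu\sigma^2$ can be estimated consistently, while the usual Gaussian microergodic parameter cannot.

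*Keywords:* Equivalence of measures; Latent Gaussian fields; Microergodicity; Riemannian submersion; Scale mixing.

## 1 Introduction

Geostatistical inference usually rests on one realization of a random field in a bounded region. A parameter can then be estimated consistently only if it is *microergodic*, meaning that different values give orthogonal laws (Stein, 1999). For Gaussian fields this question is well understood. Zhang (2004) showed that the variance and range of a Matérn field are not separately microergodic when $d\le3$. Other models and dimensions are treated by Anderes (2010), Bevilacqua et al. (2019), Bolin and Kirchner (2023) and Castruccio (2026).

Data with asymmetry or heavy tails are often modeled by transforming several independent Gaussian fields. Examples are the Gaussian-log-Gaussian process (Palacios and Steel, 2006), the skew-Gaussian process (Zhang and El-Shaarawi, 2010) and the Gamma and Weibull processes (Bevilacqua et al., 2020).

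Bevilacqua et al. (2021) built $t$ and skew-$t$ processes in this way. Their mixing variable changes over space, in order to remove the identifiability problem that Genton and Zhang (2012) found in earlier $t$ processes. This raises the question of what one realization of such a model identifies on a fixed domain. The transformation is not invertible, so the Gaussian theory does not apply directly.

The closest results known to us are the following. Bevilacqua and Araya (2026) prove asymptotic optimality of kriging in this class of models. On the line, Girsanov's theorem relates Bessel processes of different dimensions (Revuz and Yor, 1999, Ch. XI), and in filtering theory the quadratic variation of an observed diffusion is known to reveal hidden coordinates (Crisan et al., 2009). These arguments use martingales in time. Hu and Nualart (2005) showed that the Brownian description of a Bessel process already fails for fractional Brownian motion.

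In this paper we compare the laws generated by two arbitrary analytic transformations, possibly with different numbers of latent fields. We first show that a realization reveals all iterated inner products of gradients of the transformation. We then show that, above a smoothness threshold, maps with orthonormal gradients cannot be detected. Together these facts give a necessary and sufficient condition for orthogonality. Below the threshold the curvature of these maps becomes visible. For very rough fields, every local invariant of the transformation does.

Several tools are borrowed. Higher-order quadratic variations go back to Istas and Lang (1997), and our rank condition resembles that of Hermann and Krener (1977). The proof of absolute continuity combines a martingale decomposition in scale, as in Barashkov and Gubinelli (2020), with a Gaussian comparison in the spirit of Eldan et al. (2020). Similar questions for stochastic partial differential equations are studied by Mattingly et al. (2022) and Hairer et al. (2024). We also use a computation of O'Neill (1966) and Cartan's equivalence method (Olver, 1995).

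Section 2 contains the general results. Section 3 treats the (skew) $t$ process, Section 4 gives further examples, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Processes with latent Gaussian structure

Throughout, $d\in\{1,2,3\}$, $D\subset\mathbb R^d$ is the closure of a nonempty bounded open set, and $D_0$ is the set of dyadic points in its interior. Fix a smoothness $\psi>0$ and put $s=\psi+d/2$. Let $Z=(Z_1,\dots,Z_q)$ have independent centered stationary Gaussian components, with a spectral density $f$ such that
$$f(\omega)\asymp(1+|\omega|)^{-2s},\qquad \int_{|\omega|>1}\big(|\omega|^{2s}f(\omega)-1\big)^2d\omega<\infty. \tag{2.1}$$
Any two such densities give equivalent laws on $D$ (Skorokhod and Yadrenko, 1973). We write $\mathbb G_q$ for the law of $Z$ on $D$. Only its null sets will matter.

A standard Matérn field with smoothness $\psi$ and range $\alpha$ equals $\lambda Z_1$, where $\lambda$ is proportional to $\alpha^{-\psi}$. A field with generalized Wendland correlation $\mathcal{GW}_{\alpha,\psi-1/2,\delta}$, where $\psi\ge1/2$ and $\delta>d+\psi$, is also a multiple of such a $Z_1$ (Bevilacqua et al., 2019). We absorb these factors into the transformation.

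A *model* is a real analytic function $F$ on an open subset of $\mathbb R^q$ of full measure, with $\nabla F\ne0$ almost everywhere. The law of $Y=F(Z)$ on $D$ is denoted by $P_F$. A second model $F'$ has latent field $Z'$ with $q'$ components. Different values of $\psi$ always give orthogonal laws (Section A.2), so we keep $\psi$ fixed.

Put $\Gamma(f,g)=\nabla f\cdot\nabla g$. We use the following terms.

* The *brackets* of a function $\Phi$ form the smallest family that contains $\Phi$ and is closed under $\Gamma$.
* An analytic $\Phi$ on an open subset of $\mathbb R^r$ is *minimal* if the gradients of its brackets span $\mathbb R^r$ at every point.
* An analytic map $\pi=(\pi_1,\dots,\pi_r)$ on an open subset of $\mathbb R^q$ is *orthonormal* if $\Gamma(\pi_a,\pi_b)=\delta_{ab}$. The signed distance to any analytic hypersurface is locally an example with $r=1$.
* If $F=\Phi\circ\pi$ on an open set, with $\pi$ orthonormal and onto the domain of a minimal $\Phi$, then $\Phi$ is a *minimal form* of $F$. We say that $F$ *has minimal forms* if this holds near almost every point.
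* $F$ is of *Gaussian–Gamma type* if, in addition, each $\pi_a$ can be taken to be affine or the distance to an affine subspace of codimension at least two.
* $F$ and $F'$ are *locally congruent* if, after adding unused variables, $F'=F\circ A$ on a nonempty open set for some rigid motion $A$.

The brackets of $\Phi\circ\pi$ are those of $\Phi$ composed with $\pi$. Hence, in two minimal factorizations at a point, each orthonormal map is a function of the other. The minimal form is therefore locally unique up to a rigid motion.

**Remark 1:** A generic model is its own minimal form. For $F=\sum a_iz_i^2$ with distinct nonzero $a_i$, the brackets $F,\Gamma(F,F),\Gamma(F,\Gamma(F,F)),\dots$ are multiples of $\sum a_i^kz_i^2$. So the Jacobian of the first $q$ of them is a nonzero polynomial in the derivatives of $F$. Minimality can fail on an open set only if $F$ solves the corresponding differential equation.

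**Remark 2:** Every model built from at most two Gaussian or Gamma fields has minimal forms. Indeed $F=H\circ\pi$, with $\pi$ orthonormal into $\mathbb R^2$. Near almost every point, either $H$ is minimal, or $\Gamma(H,H)=g(H)$ for some function $g$. In the second case $\int^Hg^{-1/2}$ is orthonormal.

The first theorem describes what a realization reveals, for every $\psi$.

**Theorem 2.1.** *Let $F$ have minimal forms and let $F'$ be any model. There are sets of paths $Z$ and $Z'$, each of probability one, with the following property. Suppose that $F(Z)=F'(Z')$ on $D_0$. Let $x_0\in D_0$, and let $F=\Phi\circ\pi$ be a minimal factorization near $Z(x_0)$. Then there is an orthonormal map $\pi'$ such that*
$$F'=\Phi\circ\pi'\ \text{ near }Z'(x_0),\qquad \pi'(Z')=\pi(Z)\ \text{ near }x_0 .$$

Thus one scalar field locally determines $\Phi$ and $r$ latent fields, up to a rigid motion. The next theorem shows that $\pi$ itself can be invisible. Call $(d,\psi)$ *regular* if $\psi>d/4$ or $(d,\psi)=(2,1/2)$, and *rough* otherwise.

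**Theorem 2.2.** *Let $(d,\psi)$ be regular and let $\pi:U\to\mathbb R^r$ be orthonormal. Let $\Pi$ be the law of $\pi(Z)$ on $D$, restricted to the event $\{Z(D)\subset U\}$.*

*a) $\Pi\ll\mathbb G_r$.*

*b) Let $V\subset\mathbb R^r$ be open, and suppose that an affine isometry $\iota:V\to U$ satisfies $\pi\circ\iota=\mathrm{id}$. Then $\Pi$ and $\mathbb G_r$ are equivalent on the paths with values in $V$. Every point of $\pi(U)$ has such a neighborhood $V$.*

We can now state the main result.

**Theorem 2.3.** *Let $F$ and $F'$ be models.*

*a) Let $(d,\psi)$ be regular and let $F$ have minimal forms. Then $P_F$ and $P_{F'}$ are not orthogonal if and only if $F$ and $F'$ have a common minimal form.*

*b) Let $(d,\psi)$ be rough and let $F$ be of Gaussian–Gamma type. Then $P_F$ and $P_{F'}$ are not orthogonal if and only if $F$ and $F'$ are locally congruent.*

*c) For each $q$ there is $\psi_0(q)>0$ with the following property. If $\psi<\psi_0(q)$, then any two models with at most $q$ latent fields have non-orthogonal laws if and only if they are locally congruent.*

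**Remark 3:** Nothing is assumed about the competing model $F'$. For instance, take $F(z)=z$. In the regular case, $F'$ fails to be orthogonal to this Gaussian model exactly when $|\nabla F'|=1$ on an open set. In the rough case $F'$ must also be affine there. So the range of $(d,\psi)$ in part a) cannot be enlarged.

## 3 The $t$ and skew-$t$ processes

Let $X_1,X_2,G_1,\dots,G_\nu$ be independent standard Gaussian fields with a common Matérn or generalized Wendland correlation as above. Let $\nu\ge3$ be an integer and put $W_\nu=\sum G_i^2/\nu$. The skew-$t$ process of Bevilacqua et al. (2021) is
$$Y=\mu+\sigma W_\nu^{-1/2}\big(\eta|X_1|+\sqrt{1-\eta^2}\,X_2\big),\qquad|\eta|<1. \tag{3.1}$$
The $t$ process is the case $\eta=0$.

Fix an integer $m>\psi$. Let $\mathcal D_j$ be the $m$-th forward difference with lag $2^{-j}e_1$, and put $\varsigma_j^2=\int|e^{i2^{-j}\omega_1}-1|^{2m}|\omega|^{-2s}d\omega$. For functions $y,y'$ defined near $x$, set
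$$[y,y'](x)=\lim_{J\to\infty}\frac1J\sum_{j\le J}\varsigma_j^{-2}\,\mathcal D_jy(x)\,\mathcal D_jy'(x),$$
omitting the finitely many terms that may be undefined.

**Theorem 3.1.** *Consider processes (3.1) with a common $\psi$ and arbitrary ranges and skewness parameters.*

*a) In the regular case, two laws are orthogonal if and only if $(\mu,\nu\sigma^2)$ differs. In the rough case, they are orthogonal if and only if $(\mu,\nu,\sigma)$ differs.*

*b) Put $V=[Y,Y]^{-1/2}$, $A=-\frac12V[V,Y]$ and $B=([V,V]-4A^2)^{1/2}$. Almost surely, at every point of $D_0$,*
$$\mu+i\sigma\sqrt\nu=Y-\frac1{A+iB}. \tag{3.2}$$
*This also holds when $\mu$ is a smooth function of location.*

*c) For the $t$ process with constant mean, $\mu$ and $\nu\sigma^2$ have strongly consistent estimators along any dense sequence of distinct sites, with $\nu$ and the range unknown.*

*d) Two $t$ processes with the same $(\mu,\nu\sigma^2)$ have equivalent laws if $\nu=\nu'$. In the regular case the laws are also equivalent if $\min(\nu,\nu')\min(\psi,1)>d$.*

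**Remark 4:** This reverses the Gaussian picture, in which the mean is not microergodic and $\sigma^2/\alpha^{2\psi}$ is. Under the conditions of part d), predictive distributions computed with the wrong range and degrees of freedom merge with the true ones in total variation (Blackwell and Dubins, 1962). Our negative results concern a fixed domain, and do not conflict with estimation under increasing domain asymptotics.

## 4 Further examples

In the regular case, Theorem 2.3 reduces the search for microergodic parameters to comparing minimal forms up to rigid motions. In Table 1, $G$ and $G'$ are standard Matérn fields, primes denote independent fields, and $\lambda\propto\alpha^{-\psi}$. Two laws in the same row are orthogonal exactly when the last column differs.

| Process | Minimal form | Microergodic parameters |
|---|---|---|
| Gaussian, $\mu+\sigma G$ | $\mu+\sigma\lambda y$ | $\sigma^2/\alpha^{2\psi}$ |
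| Gamma, $\sigma W_\nu$ | $\sigma\lambda^2y^2/\nu$ | $\sigma/(\nu\alpha^{2\psi})$ |
| Weibull, $\sigma W_2^{1/\kappa}$ | $\sigma(\lambda^2y^2/2)^{1/\kappa}$ | $\kappa,\ \sigma^\kappa/\alpha^{2\psi}$ |
| Beta, $\nu W_\nu/(\nu W_\nu+\nu'W'_{\nu'})$ | $y_1^2/(y_1^2+y_2^2)$ | none |
| Gaussian-log-Gaussian, $\mu+\sigma e^{\kappa G'}G$, $\kappa>0$ | $\mu+\sigma\lambda y_1e^{\kappa\lambda y_2}$ | $\mu,\ \kappa^2/\alpha^{2\psi}$ |
| (Skew) $t$ | $\mu+\sigma\sqrt\nu\,y_1/y_2$ | $\mu,\ \nu\sigma^2$ |

*Table 1: Microergodic parameters for fixed $\psi$ in the regular case.*

## 5 Concluding remarks

We have characterized orthogonality of latent Gaussian models through the local geometry of the transformation. The characterization covers generic models and all models in Table 1, for every $\psi>0$ and $d\le3$, against every competing model.

Some pairs remain unclassified when $\psi\ge\psi_0(q)$. In the regular case, these are the pairs in which neither model has minimal forms. In the rough case, they are the pairs in which neither is of Gaussian–Gamma type. The constant $\psi_0(q)$ comes from Hilbert's basis theorem and is not explicit. We have not studied rates of convergence, and (3.2) is an identification formula rather than a practical estimator.

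## A Appendix

### A.1 Preliminaries

Fix a radial $j\in C_c^\infty(\mathbb R^d)$, supported in $\{|x|\le1/2\}$, with $\int j\neq0$. Let $\kappa=j*j$ have spectral density $\hat\kappa$, normalized by $\int_0^\infty r^{2s-1}\hat\kappa(re_1)dr=1$. For $u\ge0$ write $h=e^{-u}$ and
$$k_u(x)=h^{2\psi}\kappa(x/h),\qquad K_u=\int_u^\infty k_{u'}\,du'=h^{2\psi}K(\cdot/h),\qquad K=K_0 .$$
The spectral density of $K_u$ is
$$|\omega|^{-2s}\int_0^{h|\omega|}r^{2s-1}\hat\kappa(re_1)\,dr\asymp h^{2s}(1+h|\omega|)^{-2s}. \tag{A.1}$$
Each $K_u$ therefore satisfies (2.1), and **we take $Z$ and $Z'$ to have covariance $K$**. Smooth functions on $D$ belong to the Cameron–Martin space. In particular, $P(Z(D)\subset U)>0$ for every nonempty open $U$.

If $\psi<1$, extending the integral over $u$ to the whole line gives
$$\gamma(x):=K(0)-K(x)=c|x|^{2\psi}+\gamma_0(x), \tag{A.2}$$
where $c>0$ and $\gamma_0$ is smooth, radial and $O(|x|^2)$.

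With an $\mathbb R^q$-valued white noise $\mathcal B$, put
$$Z_u(x)=\int_0^u\!\!\int e^{-u'(\psi-d/2)}j\big(e^{u'}(x-y)\big)\,\mathcal B(dy,du').$$
This is a martingale in $u$, smooth in $x$, with $d\langle Z(x),Z(y)\rangle_u=k_u(x-y)I\,du$. For a multi-index $a\ne0$, the variance of $h^{|a|}\partial^aZ_u(x)$ is $O((1+u)h^{2\min(\psi,1)})$. Doob's inequality, Sobolev embedding with a large exponent and the Borel–Cantelli lemma give, almost surely on bounded sets,
$$\sup_{u,x}h^{|a|-\beta}|\partial^aZ_u(x)|<\infty\qquad\text{for }a\ne0,\ \beta<\min(\psi,1). \tag{A.3}$$
In the same way, $Z_u\to Z$ locally uniformly, and $Z\in C^{\psi'}$ for all $\psi'<\psi$.

We will use the fact that centered variables with $|\mathrm{Cov}(\zeta_j,\zeta_{j'})|\lesssim2^{-\epsilon|j-j'|}$ obey the strong law of large numbers.

### A.2 Proof of Theorem 2.1

**Lemma A.1.** *Almost surely, for all $x\in D_0$ and all $f,g$ that are smooth near $Z(x)$,*
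$$[f(Z),g(Z)](x)=\Gamma(f,g)(Z(x)).$$
*The left side is unchanged if smooth functions of $x$ are added to its arguments.*

*Proof.* The Gaussian vectors $\xi_j=\mathcal D_jZ(x)/\varsigma_j$ have covariance tending to $I$. For lags $h'\le h$ and $0<\epsilon<\min(\psi,m-\psi)$,
$$\int(1\wedge h|\omega|)^m(1\wedge h'|\omega|)^m|\omega|^{-2s}d\omega\lesssim(hh')^\psi(h'/h)^\epsilon .$$
Hence $J^{-1}\sum_{j\le J}\xi_j\xi_j^T\to I$ almost surely. The rest of the argument is deterministic.

For every small $\epsilon>0$, write $Z(x+re_1)-Z(x)=P(r)+O(r^{\psi-\epsilon})$. Here $P$ is a polynomial with $P(0)=0$, and $P=0$ if $\psi\le1$. Put $N(w)=f(Z(x)+w)-f(Z(x))-\nabla f(Z(x))\cdot w$. Since $|\nabla N(w)|\lesssim|w|$,
$$N\big(Z(x+re_1)-Z(x)\big)=N(P(r))+o(r^\psi).$$
The $m$-th differences of the smooth function $N\circ P$ are $O(2^{-jm})$, and so are those of any added smooth function. Therefore $\mathcal D_jf(Z)(x)/\varsigma_j=\nabla f(Z(x))\cdot\xi_j+o(1)$, which proves the lemma. ∎

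If the true smoothness is $\psi'>\psi$ and $m>\psi'$, the same limit normalized with $\psi$ is zero. So different values of $\psi$ give orthogonal laws.

**Lemma A.2.** *On the event of Lemma A.1, let $f$ be analytic near $Z(x_0)$, and suppose that $f(Z)=0$ near $x_0\in D_0$. Then $f=0$ near $Z(x_0)$.*

*Proof.* Lemma A.1 and continuity give $|\nabla f|^2(Z)=0$ near $x_0$. Repeating this with the partial derivatives of $f$ shows that all derivatives vanish at $Z(x_0)$. ∎

*Proof of Theorem 2.1.* Take paths that satisfy Lemma A.1 and that avoid, on $D_0$, the exceptional null sets of the two models. Then $F(Z)=F'(Z')$ near $x_0$. By induction, corresponding brackets of $F$ and $F'$ agree along $Z$ and $Z'$ near $x_0$.

Choose $r$ brackets of $\Phi$ that form a coordinate system near $\pi(Z(x_0))$, and let $\Psi$ be its local inverse. Let $\varphi$ and $\varphi'$ be the corresponding $r$-tuples of brackets of $F$ and $F'$. Then $\pi=\Psi\circ\varphi$.

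Define $\pi'=\Psi\circ\varphi'$, so that $\pi'(Z')=\pi(Z)$ near $x_0$. By Lemma A.1, the functions $\Gamma(\pi'_a,\pi'_b)-\delta_{ab}$ vanish along $Z'$ near $x_0$. So does $F'-\Phi\circ\pi'$. By Lemma A.2, all of them vanish identically near $Z'(x_0)$. ∎

For given $F$ and $F'$, countably many choices of $\pi$, $\Psi$ and $\pi'$ cover all cases. We use this in Section A.4.

### A.3 Proof of Theorem 2.2

*Step 1: geometry.* Put $n_a=\nabla\pi_a$ and $H_a=\nabla^2\pi_a$. Differentiating $n_a\cdot n_b=\delta_{ab}$ gives $H_an_b=-H_bn_a$. Thus $H_a(n_b,n_c)$ is antisymmetric in $(a,b)$ and symmetric in $(b,c)$, so it vanishes. Differentiating $H_an_a=0$ gives
$$\nabla^3\pi_a(n_a,\cdot,\cdot)=-H_a^2. \tag{A.4}$$
Differentiating $H_a(n_b,n_b)=0$ along $n_a$ gives $\nabla^3\pi_a(n_a,n_b,n_b)=2|H_an_b|^2$. Comparing with (A.4) yields the first identity below. The second is $\Delta(n_a\cdot n_b)=0$.
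$$H_an_b=0,\qquad n_a\cdot\nabla\Delta\pi_b+n_b\cdot\nabla\Delta\pi_a=-2\,\mathrm{tr}(H_aH_b). \tag{A.5}$$
The integral curves of $\sum\xi_an_a$ are therefore straight lines, and $\pi(z+\sum\xi_an_a(z))=\pi(z)+\xi$ for small $\xi$. This proves the last assertion of b).

*Step 2: localization.* Let $D^\epsilon$ be the closed $\epsilon$-neighborhood of $D$. Fix $\epsilon>0$ and compact sets $Q\subset\operatorname{int}Q'$ with $Q'\subset U$. Fix $N=\lceil2s\rceil+10$ and $\beta<\min(\psi,1)$. We require $\beta>d/4$ when $\psi>d/4$, and $\beta>1/3$ when $(d,\psi)=(2,1/2)$.

Call a smooth map $w:D^\epsilon\to Q$ *admissible at time $u_0$* if $h_0^{|a|}|\partial^aw|\le h_0^\beta/2$ for $1\le|a|\le N$, where $h_0=e^{-u_0}$. For $u\ge u_0$ put $X_u=w+Z_u-Z_{u_0}$. Let $T$ be the first time at which, somewhere on $D^\epsilon$, either $X_u$ leaves $\operatorname{int}Q'$, or $h^{|a|}|\partial^aX_u|=h^\beta$ for some $1\le|a|\le N$. Applying (A.3) with a larger exponent shows that $P(T<\infty)\to0$ as $u_0\to\infty$, uniformly in $w$.

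Take $u_0$ large and $u<T$. For a function $S$ of several sites, write $S\prec A$ if $|(h\partial)^aS|\lesssim A$ for $|a|\le N$, whenever the sites lie in $D^{\epsilon/2}$ within $3h$ of each other. The constants are deterministic. By Taylor's formula, if a smooth function $g$ vanishes to order $l$ on the diagonal, then
$$g(X_u(x_1),\dots,X_u(x_p))\prec h^{l\beta}. \tag{A.6}$$

Let $\|\cdot\|_u$ be the norm in the $p$-th tensor power of the Cameron–Martin space of $K_uI$. Before taking this norm, we multiply in each variable by a fixed cutoff that equals one on $D$ and is supported in $D^{\epsilon/4}$. Suppose that $S$ vanishes unless its $p$ sites are within $3h$ of each other. Its support then has volume $O(h^{d(p-1)})$, and (A.1) gives
$$S\prec A\quad\Longrightarrow\quad\|S\|_u\lesssim Ah^{-p\psi-d/2}. \tag{A.7}$$
When $s=3/2$, this uses only mixed weak derivatives of order at most three in each pair of sites, and at most two in an unpaired site.

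*Step 3: an interpolating Gaussian law.* Write $v=K_u(0)$ and $k_0=k_u(0)$. Put
$$M_u=\big(\pi+\tfrac12v\Delta\pi\big)(X_u).$$
By Itô's formula, the drift of $M$ is $\frac14k_0v\Delta^2\pi(X_u)\prec h^{4\psi}$. The martingale part of its $a$-th coordinate is $\tilde n_a\cdot dX$, where $\tilde n_a=n_a+\frac12v\nabla\Delta\pi_a$.

Define the matrices
$$\mathcal E_{ab}(z,z')=\delta_{ab}-n_a(z)\cdot n_b(z'),\qquad \mathcal C_{ab}(z,z')=\mathrm{tr}\big(H_a(z)H_b(z')\big).$$
Let $E$ and $C$ be their values at $(X_u(x),X_u(y))$. By (A.5), $\mathcal E$ vanishes to second order on $z=z'$, so $E\prec h^{2\beta}$. Also by (A.5), with $k=k_u(x-y)$,
$$\frac{d\langle M(x),M(y)\rangle}{du}=(I-E-vC+R)\,k,\qquad R\prec h^{3\beta}. \tag{A.8}$$

We now construct adapted covariance kernels $\Sigma_u$ on $D$ with $\frac12K_uI\le\Sigma_u\le\frac32K_uI$ and, for some $\epsilon'>0$,
$$\|\mathrm{drift}\,M\|_u+\Big\|\frac{d\langle M,M\rangle}{du}+\mathrm{drift}\,\Sigma\Big\|_u+\Big\|\frac{d\langle\Sigma,M\rangle}{du}\Big\|_u+\Big\|\frac{d\langle\Sigma,\Sigma\rangle}{du}\Big\|_u\lesssim h^{\epsilon'}. \tag{A.9}$$
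The first term is always $O(h^{3\psi-d/2})$. If $\psi>d/4$, take $\Sigma_u=K_uI$. The second term is then $O(h^{2\beta-d/2})$ by (A.7) and (A.8), and the last two vanish.

*Step 4: the case $(d,\psi)=(2,1/2)$.* Take
$$\Sigma_u=(I-E)K_u-CL_u,\qquad L_u=vK_u-\tfrac12K_u^2,$$
with $K_u$ and $L_u$ evaluated at $x-y$.

These kernels are not smooth, but (A.7) still applies to the terms below, for two reasons. First, $L_u=h^{4\psi}L_0(\cdot/h)$, and $L_0=\frac12(K(0)^2-\gamma^2)$ has bounded third derivatives by (A.2). Second, $K_u(x-y)$ will always multiply a function that vanishes to second order on $x=y$. Since $|\partial^aK(x)|\lesssim|x|^{1-|a|}$ for $a\ne0$, such a product has the required bounds on three derivatives in $(x,y)$.

Apply this first to $\Sigma_u-K_uI$, which has size $h^{2\beta+2\psi}$. Use Sobolev norms defined with $h\partial$. By Schur's test, this kernel maps $L^2$ to $H^3$ with norm $O(h^{2\beta+2s})$. By symmetry and interpolation, it maps $H^{-3/2}$ to $H^{3/2}$ with the same bound. By (A.1), $\Sigma_u$ lies between $(1-O(h^{2\beta}))K_uI$ and $(1+O(h^{2\beta}))K_uI$.

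Put $\bar\nabla=\nabla_z+\nabla_{z'}$. This operator preserves the order of vanishing on $z=z'$. Since $\nabla_z\cdot\nabla_{z'}\mathcal E=-\mathcal C$,
$$\mathrm{drift}\,E=\tfrac12k_0\,\bar\nabla\!\cdot\!\bar\nabla\mathcal E+(k_0-k)C,\qquad \partial_uL_u=-(k_0-k)K_u-vk .$$
Combining these with (A.8) gives
$$\frac{d\langle M,M\rangle}{du}+\mathrm{drift}\,\Sigma=Rk-\tfrac12k_0(\bar\nabla\!\cdot\!\bar\nabla\mathcal E)K_u-(\mathrm{drift}\,C)L_u .$$
As $\mathrm{drift}\,C\prec h^{2\psi}$, this has norm $O(h^{3\beta-1})$.

The martingale part of $E$ is
$$\bar\nabla\mathcal E\cdot dX(x)+\nabla_{z'}\mathcal E\cdot\big(dX(y)-dX(x)\big).$$
Its covariations therefore vanish to second order on $x=y$. Its coefficients are $\prec h^\beta$, so $d\langle\Sigma,\Sigma\rangle/du$ has size $h^{2\beta+6\psi}$ and norm $O(h^{2\beta})$.

By (A.5), the function $\nabla_{z'}\mathcal E_{ab}\cdot n_c(z'')=-H_b(z')(n_a(z),n_c(z''))$ vanishes to second order on $z=z'=z''$. Hence $d\langle E,M\rangle/du\prec h^{2\beta+2\psi}$. It follows that $d\langle\Sigma,M\rangle/du$ has size $h^{2\beta+4\psi}$ and norm $O(h^{2\beta-1/2})$. Since $\beta>1/3$, (A.9) holds.

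*Step 5: total variation.* Fix finitely many sites of $D$. Let $\phi$ be a smooth function of the values at these sites, with $|\phi|\le1$ and bounded derivatives. Let $\Lambda(M,\Sigma)$ be its mean under $N(M,\Sigma)$. Then $\partial_\Sigma\Lambda=\frac12\nabla_M^2\Lambda$, and Gaussian integration by parts gives
$$|\langle\nabla_M^p\Lambda,S\rangle|\le\sqrt{p!}\,\big|(\Sigma^{-1/2})^{\otimes p}S\big| .$$
For $\Sigma=\Sigma_u$ the right side is at most $\sqrt{2^pp!}\,\|S\|_u$, because restriction to a subset contracts Cameron–Martin norms.

By Itô's formula, the drift of $\Lambda(M_u,\Sigma_u)$ pairs $\nabla_M^p\Lambda$, for $p=1,\dots,4$, with the four tensors in (A.9). It is therefore $O(h^{\epsilon'})$, uniformly in the sites and in $\phi$. On $\{T=\infty\}$ we have $M_u\to\pi(X_\infty)$ and $\Sigma_u\to0$. Optional stopping gives
$$\sup_{\mathcal A}\big|P(\pi(X_\infty)\in\mathcal A,\ T=\infty)-N(M_{u_0},\Sigma_{u_0})(\mathcal A)\big|\to0 \tag{A.10}$$
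as $u_0\to\infty$, uniformly over admissible $w$.

*Step 6: part a).* The law $N(M_{u_0},\Sigma_{u_0})$ is equivalent to $\mathbb G_r$ by the Feldman–Hájek theorem. Indeed, its mean is smooth, its covariance is comparable to $K_{u_0}I$, and $\|\Sigma_{u_0}-K_{u_0}I\|_{u_0}<\infty$.

Let $\mathbb G_r(\mathcal A)=0$. Condition on the past up to time $u_0$ and apply (A.10) with $w=Z_{u_0}$. This gives
$$P\big(Z(D)\subset U,\ \pi(Z)\in\mathcal A,\ Z_{u_0}\text{ admissible}\big)\to0 .$$
On $\{Z(D^\epsilon)\subset\operatorname{int}Q\}$, the map $Z_{u_0}$ is admissible for all large $u_0$. Countably many such events cover $\{Z(D)\subset U\}$. By Fatou's lemma, $\Pi(\mathcal A)=0$.

*Step 7: part b).* Let $\mathcal A$ be a set of $V$-valued paths with $\mathbb G_r(\mathcal A)>0$. Let $g_u$ be an $r$-dimensional copy of $Z_u$. By martingale convergence, we can fix a realization that satisfies (A.3), converges to an element of $\mathcal A$, and has $N(g_u,K_uI)(\mathcal A)\to1$.

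For suitable $\epsilon$ and $Q$ and all large $u$, the map
$$w=\iota\big(g_u-\tfrac12v\,\Delta\pi(\iota(g_u))\big)$$
is admissible at time $u$. For this choice $M_u-g_u\prec h^{4\psi}$, so $\|M_u-g_u\|_u\to0$. The $n_a$ are constant on $\iota(V)$, so $E=0$ at the initial time. Thus $\|\Sigma_u-K_uI\|_u$ is zero when $\psi>d/4$, and is $O(h^{2\psi-1})=O(1)$ in the case of Step 4.

Let $\lambda_i\in[-\frac12,\frac12]$ be the eigenvalues of $\Sigma_u-K_uI$ relative to $K_uI$. The density of $N(g_u,\Sigma_u)$ with respect to $N(g_u,K_uI)$ has second moment $\prod(1-\lambda_i^2)^{-1/2}=O(1)$. Hence $N(g_u,\Sigma_u)(\mathcal A)\to1$ by the Cauchy–Schwarz inequality, and then $N(M_u,\Sigma_u)(\mathcal A)\to1$.

By (A.10), for large $u$ there is positive probability that $X_\infty(D)\subset U$ and $\pi(X_\infty)\in\mathcal A$. The law of $X_\infty=w+Z-Z_u$ is equivalent to $\mathbb G_q$. Therefore $\Pi(\mathcal A)>0$. ∎

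### A.4 Proof of Theorem 2.3

*Sufficiency.* In a), let $\Phi$ be a common minimal form and let $V$ be a small ball in its domain. By Theorem 2.2 b), both $P_F$ and $P_{F'}$ dominate the image under $\Phi$ of $\mathbb G_r$ restricted to $V$-valued paths. This measure is nonzero.

In b) and c), let $F'=F\circ A$ on an open set $U'$. The law of $A(Z')$ is equivalent to that of $Z'$. So the part of $P_{F'}$ that comes from $\{Z'(D)\subset U'\}$ is nonzero and absolutely continuous with respect to $P_F$.

*Necessity in a).* Suppose that the laws are not orthogonal. Then any two Borel sets of latent paths of probability one contain paths $Z$ and $Z'$ with $F(Z)=F'(Z')$ on $D_0$. Otherwise their images, which are universally measurable, would separate the laws. Theorem 2.1 now proves a).

For b) and c) we fix such a pair, after discarding countably many further null sets. Both cases have $\psi<1$, and we need two lemmas.

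Fix a finite symmetric set of lags $z_i$ that contains $0$. An *atom of order 1* is a coordinate of $Z(x+hz_i)-Z(x)$. An *atom of order 2* is a coordinate of $Z(x+hz_i)-2Z(x)+Z(x-hz_i)$. The Wick product with an atom $A$ is $H\diamond A=HA-\partial_AH$, where $\partial_A$ is the derivative in the direction $\mathrm{Cov}(Z(\cdot),A)$.

**Lemma A.3.** *Let $g\in C_c^\infty(\mathbb R^q)$, and let $A_1,\dots,A_n$ be $n\ge1$ atoms whose orders sum to $b$. Let $\mathcal W_h$ be the average of $g(Z(x))\diamond A_1\diamond\dots\diamond A_n$ over $x$ in a fixed ball. For $0<\theta\le b-n\psi$ and $h'\le h$,*
$$\|\mathcal W_h\|_2\lesssim h^{n\psi+\theta}\quad\text{if }\theta<d/2,$$
$$|E\,\mathcal W_h\mathcal W_{h'}|\lesssim(hh')^{n\psi+d/2}(h'/h)^{\theta-d/2}\quad\text{if }d/2<\theta<d .$$

*Proof.* Regard the coordinates of $Z(x)$ as having order $0$. Put $w_0=1$, and $w_o(h,r)=h^\psi(1+r/h)^{\psi-o}$ for $o=1,2$. Let $r=|x-y|$, and let $r'$ be the distance from $y$ to $\{x+hz_i\}$. We claim that variables of orders $o$ at $(x,h)$ and $o'$ at $(y,h')$, with $o+o'\ge1$, have covariance $O(w_o(h,r)\,w_{o'}(h',r'))$.

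Let $C_0$ be a large constant. There are three cases.

* If $r\ge C_0h$, then (A.2) gives the bound $h^oh'^{o'}r^{2\psi-o-o'}$.
* If $r<C_0h$, $r'\ge C_0h'$ and $o'\ge1$, then differentiating in $y$ alone gives the bound $h^\psi h'^{o'}r'^{\psi-o'}$.
* In all other cases the Cauchy–Schwarz inequality suffices.

This proves the claim. By Gaussian integration by parts, the covariance of the two Wick products is a finite sum with bounded coefficients. In each term, every atom is paired with an atom at the other site or with $Z$ at the other site. The covariance is therefore at most a constant times
$$(hh')^{n\psi}(1+r/h)^{-\theta}(1+r'/h')^{-\theta}.$$
The integral in $y$ of the last two factors is $O(h^{2\theta})$ if $h=h'$ and $\theta<d/2$. It is $O(h'^\theta h^{d-\theta})$ if $d/2<\theta<d$. ∎

We apply this through the following expansion. Consider a product $\prod_if_i(Z(x+hz_i))$ with $f_i\in C_c^\infty$. Its Taylor expansion to degree $2N$ in the atoms has remainder $O(h^{(2N+1)\psi})$ in $L^2$.

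Now rewrite each monomial in terms of Wick products. Each term carries some number $k$ of *contractions*. These are covariances of an atom with another atom or with $Z(x)$, and each is $O(h^{2\psi})$. For $A_i=Z_1(x+hz_i)-Z_1(x)$,
$$\mathrm{Cov}(A_i,A_j)+\mathrm{Cov}(A_i,Z_1(x))+\mathrm{Cov}(A_j,Z_1(x))=-\gamma(hz_i-hz_j).$$
So, up to $O(h^{2(N+1)\psi})$, the terms with no atoms left sum to the part of degree at most $N$ in $\gamma$ of
$$\exp\Big(-\sum_{i<j}\gamma(hz_i-hz_j)\,\nabla_i\cdot\nabla_j\Big)\prod_if_i\quad\text{evaluated at }Z(x). \tag{A.11}$$
Here $\nabla_i$ acts on the $i$-th factor.

**Lemma A.4.** *Let $(d,\psi)$ be rough. Put $p=3$ if $(d,\psi)=(3,1/2)$, and $p=2$ otherwise. Let $f$ be smooth on an open set $U$. Almost surely, on any open subset of $D$ where $Z\in U$, the field $\mathrm{tr}(\nabla^2f)^p(Z)$ is obtained from $f(Z)$ by a local rule that does not depend on $f$ or $q$.*

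*Proof.* By a countable exhaustion of $U$, we may assume that $f\in C_c^\infty$. Put $H=\nabla^2f$ and
$$\delta_if=f(Z(x+he_i))-2f(Z(x))+f(Z(x-he_i)).$$
Let $f_1=\Gamma(f,f)$ and $f_2=\Gamma(f,f_1)$, both evaluated at $Z(x)$. They are determined by $f(Z)$, by Lemma A.1. For $p=2$, define
$$S_h=(\delta_1f)^2-vf_1,\qquad v=\mathrm{Var}(\delta_1Z_1).$$
For $p=3$, define
$$S_h=\delta_1f\,\delta_2f\,\delta_3f-vf_1\sum_{i=1}^3\delta_if-\tfrac34v^2f_2,\qquad v=\mathrm{Cov}(\delta_1Z_1,\delta_2Z_1).$$
Average $h^{-2p\psi}S_h$ over a rational ball, and take Cesàro means along $h=2^{-j}$. We show that the limit is almost surely a fixed nonzero multiple of the average of $\mathrm{tr}H^p(Z)$. Shrinking the ball then proves the lemma.

Expand with $N=p$, and count each factor $v$ as a contraction. Every term of $\delta_if$ has total order at least two.

*Terms with atoms.* A term with $n\ge1$ atoms of total order $b$ and with $k$ contractions satisfies $2k+n\ge p$. Hence $\theta_0:=(2p-2k-n)\psi\le p\psi\le d/2$. Suppose that
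$$b>2\psi(p-k), \tag{A.12}$$
that is, $b-n\psi>\theta_0$. If $\theta_0<d/2$, the normalized term tends to zero geometrically in $L^2$, by Lemma A.3. If $\theta_0=d/2$, its Cesàro means tend to zero, by the second bound of that lemma and the strong law.

It remains to check (A.12). The statistic and the covariance are invariant under reversal of the lags. So the terms with $b=1$ occur in pairs that combine into one atom of order two, and we may assume that $b\ge2$. If $k=0$, then $b\ge2p$ and (A.12) holds.

The only remaining way for (A.12) to fail is $p=3$, $k=1$, $b=2$. In the triple product, such terms arise only by contracting two atoms of order two. They cancel the corresponding terms of $-vf_1\sum\delta_if$.

*Terms without atoms.* For $p=2$, (A.11) gives
$$\big(\gamma(2he_1)^2-4\gamma(he_1)^2\big)\,\mathrm{tr}H^2=c^2(16^\psi-4)h^{4\psi}\,\mathrm{tr}H^2+o(h^{4\psi}).$$
The constant is nonzero because $\psi\ne1/2$.

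For $p=3$, put $g=\gamma(he_1)$ and $G=\gamma(he_1+he_2)$, so that $v=8g-4G$. Let $\mathcal T$ be the full contraction of $\nabla^3f$ with $H\otimes\nabla f$. By (A.11), the triple product contributes
$$12G(G-2g)f_2-(8G^3-24Gg^2)\,\mathrm{tr}H^3-24(G^3-G^2g-Gg^2)\,\mathcal T .$$
The second term of $S_h$ contributes $6vgf_2-6vg^2(\mathrm{tr}H^3+\mathcal T)$. The coefficients of $f_2$ add up to $\frac34v^2$, and so they cancel the third term. What remains is
$$-8(G^3-6Gg^2+6g^3)\,\mathrm{tr}H^3-24(G-g)(G^2-2g^2)\,\mathcal T .$$
Since $g\sim ch$ and $G\sim\sqrt2\,ch$, this equals $-16(3-2\sqrt2)c^3h^3\,\mathrm{tr}H^3+o(h^3)$. ∎

*Necessity in b).* Theorem 2.1 gives $\pi'$ with $\pi'(Z')=\pi(Z)$ near $x_0$. Let $H_a$ and $H'_a$ be the Hessians of $\pi_a$ and $\pi'_a$. By Lemma A.4,
$$\mathrm{tr}H_a'^{\,k}(Z')=\mathrm{tr}H_a^k(Z)\quad\text{near }x_0$$
for $k=p$. By (A.4), $\Gamma(\pi_a,\mathrm{tr}H_a^k)=-k\,\mathrm{tr}H_a^{k+1}$, and likewise for $\pi'_a$. So Lemma A.1 extends the equality to all $k\ge p$.

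If $\pi_a$ is affine, Lemma A.2 gives $\mathrm{tr}H_a'^{\,4}\equiv0$, and so $\pi'_a$ is affine.

Suppose that $\pi_a$ is the distance to a subspace of codimension $\nu$. Lemma A.2 gives $\mathrm{tr}(\pi'_aH'_a)^k\equiv\nu-1$ for $k\ge p$. The eigenvalues of $\pi'_aH'_a$ then satisfy $\sum\lambda_i^4(\lambda_i-1)^2=0$. Hence $P=\nabla^2(\pi_a'^2/2)$ is everywhere an orthogonal projection of rank $\nu$.

Differentiating $P^2=P$ shows that the symmetric tensor $\nabla P$ vanishes whenever two of its arguments are both in the range or both in the kernel of $P$. So $\nabla P=0$. Together with $|\nabla\pi'_a|=1$, this gives $\pi'_a(z)=|P(z-z_a)|$ for some point $z_a$.

For two such coordinates, with projections $P$ and $\tilde P$, orthogonality of the gradients gives $P\tilde P+\tilde PP=0$. Taking traces gives $P\tilde P=0$. Similarly, $P$ annihilates the gradients of the affine coordinates. Thus $\pi$ and $\pi'$ are built from mutually orthogonal blocks of the same dimensions, and they take the same value at $Z(x_0)$ and $Z'(x_0)$. After adding unused variables, they differ by a rigid motion that sends $Z'(x_0)$ to $Z(x_0)$. Hence $F$ and $F'$ are locally congruent.

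*Necessity in c).* Add unused variables so that $q'=q$. Put $k_*=q(q+1)/2+1$. Let $\mathcal JF(z)=(\nabla^kF(z))_{k\le k_*}$ be the jet of $F$. A finite multigraph with degrees at most $k_*$ defines an invariant of jets: place $\nabla^kF$ at each vertex of degree $k$, and contract along the edges.

*(i) Finitely many graphs without loops separate the $O(q)$-orbits of jets.* By the first fundamental theorem for the orthogonal group (Weyl, 1939), all graphs together span the invariant polynomials. These separate orbits, because $O(q)$ is compact.

To remove loops, let $\mathcal G$ be the sum over $1\le k\le k_*$ of the matrices obtained by contracting $\nabla^kF$ with itself in all but one index. The projection onto the range of $\mathcal G$ is a polynomial in $\mathcal G$ without constant term. Its coefficients depend only on the numbers $\mathrm{tr}\,\mathcal G^j$, which are sums of invariants of graphs without loops. Inserting this projection into a loop does not change the value of a graph, and it removes the loop.

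So graphs without loops separate orbits. By Hilbert's basis theorem, applied to the differences of their values at two jets, a finite list $\mathcal I$ already does. Let $N\ge1$ bound the number of edges in this list, and put $\psi_0=1/(4N)$.

*(ii) If $\psi<\psi_0$, then $\mathcal I(\mathcal JF(Z))=\mathcal I(\mathcal JF'(Z'))$ near $x_0\in D_0$.* Localize as in Lemma A.4. For rational lags $z_1,\dots,z_l$, average $\prod_iY(x+hz_i)$ over a small rational ball. By Lemma A.3 with $\theta=1/2-\psi$, all terms with atoms are $O(h^{1/2})$ in $L^2$. By (A.2) and (A.11), almost surely along $h=2^{-j}$ the average equals
$$\sum_{|\mathbf m|\le N}(-ch^{2\psi})^{|\mathbf m|}\,\overline F_{\mathbf m}\prod_{i<j}\frac{|z_i-z_j|^{2\psi m_{ij}}}{m_{ij}!}+o(h^{2N\psi}).$$
Here $\overline F_{\mathbf m}$ is the ball average, along $Z$, of the invariant of the graph with $m_{ij}$ edges between $i$ and $j$.

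The products in this formula are linearly independent functions of the lags. To see this, restrict them to ordered points on a line and continue analytically. A circuit around $z_i=z_j$ multiplies a product by $\exp(4\pi\sqrt{-1}\,\psi m_{ij})$. These characters are distinct because $2\psi m_{ij}<1$.

Hence $Y$ determines every $\overline F_{\mathbf m}$, by a rule that does not depend on $F$. Shrinking the ball proves (ii).

*(iii) Congruence.* For a rigid motion $A$, let $\mathcal F_k(A)$ be the $k$-jet of $F\circ A$ at $0$. Define $\mathcal F'_k$ in the same way. The rank of $\mathcal F_k$ at $A$ depends only on $A(0)$. We may assume that these ranks, for $k\le k_*$, and the rank of $\mathcal I\circ\mathcal JF$ are constant near $Z(x_0)$, since this holds near almost every point. The group of rigid motions has dimension $k_*-1$. So $\mathcal F_k$ and $\mathcal F_{k+1}$ have equal rank for some $k<k_*$.

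The image under $\mathcal I\circ\mathcal JF$ of a small neighborhood $U$ of $Z(x_0)$ is an analytic submanifold. Apply (ii) and Lemma A.2 to its local defining equations. This shows that $\mathcal I\circ\mathcal JF'$ maps a neighborhood $U'$ of $Z'(x_0)$ into the same submanifold. By (i), for each $A'$ with $A'(0)\in U'$, there is $A$ with $A(0)\in U$ and $\mathcal F'_{k+1}(A')=\mathcal F_{k+1}(A)$.

By the constant rank theorem, $\{A:A(0)\in\overline U\}$ is covered by finitely many compact sets $C_i$, near each of which $\mathcal F_{k+1}=\Theta_i\circ\mathcal F_k$ with $\Theta_i$ smooth. The relatively closed sets $\{A':\mathcal F'_{k+1}(A')\in\mathcal F_{k+1}(C_i)\}$ cover an open set, so one of them has an interior point $A'$. Near that point, $\mathcal F'_{k+1}=\Theta_i\circ\mathcal F'_k$.

Choose $A\in C_i$ with the same $(k+1)$-jet. Along a ray from $0$, the derivative of a $k$-jet is a linear function of the $(k+1)$-jet. So the $k$-jets of $F\circ A$ and $F'\circ A'$ solve the same ordinary differential equation along each ray, with the same initial value. Therefore $F\circ A=F'\circ A'$ near $0$. ∎

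### A.5 Proof of Theorem 3.1

The process (3.1) is unchanged when all latent fields are multiplied by a positive constant. So the factor that carries the range disappears. Put $\tau=\sigma\sqrt\nu$. On each half-space $\pm z_1>0$, the model is $\Phi\circ\pi$, with
$$\Phi(y)=\mu+\tau y_1/y_2,\qquad\pi(z)=\big(\pm\eta z_1+\sqrt{1-\eta^2}\,z_2,\ |(z_3,\dots,z_{\nu+2})|\big).$$
In polar coordinates $y=(\varrho\sin\phi,\varrho\cos\phi)$, we have $\Phi=\mu+\tau\tan\phi$ and $\Gamma(\Phi,\Phi)^{-1/2}=\varrho\cos^2\phi/\tau$. Thus $\Phi$ is minimal and the model is of Gaussian–Gamma type.

*Part b).* Lemma A.1 gives $V=\varrho\cos^2\phi/\tau$, and then
$$[V,Y]=-\frac{2\tan\phi}\varrho,\qquad[V,V]=\frac{\cos^4\phi+4\sin^2\phi\cos^2\phi}{\tau^2}.$$
Hence $A=\sin\phi\cos\phi/\tau$ and $B=\cos^2\phi/\tau$. This gives $(A+iB)^{-1}=\tau\tan\phi-i\tau$, which is (3.2). By the last assertion of Lemma A.1, a smooth mean changes nothing.

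*Part a).* By b), different values of $(\mu,\tau)$ give orthogonal laws. If $(\mu,\tau)$ is the same, the two models share a minimal form. They are then locally congruent exactly when $\nu=\nu'$, since the gradients over a small open set span a space of dimension $\nu+1$. Now apply Theorem 2.3.

*Part c).* Let $Y_i$ be the observations, and put $T_i=(Y_i-Y_1)/|Y_2-Y_1|$. Almost surely $Y$ is continuous at every point of $D_0$. Formula (3.2) holds on an event that does not depend on $(\mu,\tau)$. So it expresses
$$\zeta=(\mu-Y_1,\ \tau)/|Y_2-Y_1|$$
as one fixed measurable function of $(T_i)_{i\ge1}$.

The law of $(T_i)$ does not depend on $(\mu,\tau)$. It is equivalent to a law $Q_\nu$ that does not depend on the range either. Under $Q\propto\sum_\nu2^{-\nu}Q_\nu$, the coordinatewise estimator
$$\tan E_Q(\arctan\zeta\mid T_1,\dots,T_n)$$
converges to $\zeta$ almost surely. It therefore converges under every true law. Undoing the normalization gives the required estimators.

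*Part d).* If $\nu=\nu'$, the two models are the same function of latent fields with equivalent laws.

Otherwise, choose $\beta<\min(\psi,1)$ with $\nu\beta>d$. A zero of $(Z_3,\dots,Z_{\nu+2})$ in $D$ forces this vector to have norm at most $h^\beta$ at some point of a grid of mesh $h$, for all small $h$. That event has probability $O(h^{\nu\beta-d})$, so almost surely there is no zero. Apply Theorem 2.2 with $V=\{y_2>0\}$. The law of $Y$ is equivalent to the image under $\Phi$ of $\mathbb G_2$ restricted to $V$-valued paths. The same holds for $\nu'$. ∎
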